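# Exact Worst-Case Limits of Segmentation-Based Blind Identification With Alias-Free Exponential Coefficients

Claude

*Autonomous unpublished manuscript*

***Abstract*—Segmentation identifies a system from its $M=IJ$ outputs by assuming that the coefficient vectors fold into low-rank $(I\times J)$ matrices. Boussé, Debals, and De Lathauwer proved uniqueness when $M$ is at least the square of the total rank. We determine how far this can be improved for their principal signal class, the exponential polynomials, with noise-free complex data. Suppose that $R$ coefficient vectors of order $P<\min(I,J)$ share no poles, that distinct poles have distinct $I$th powers, and that the inputs are linearly independent. The decomposition is unique for all such data if and only if $RP\le I\lfloor J/(P+1)\rfloor+(J\bmod(P+1))$. Sufficiency follows from a recurrence for the minors of a segmented sequence, and necessity from periodic pulse trains. We extend the result to unequal orders, to dependent inputs, and to finite impulse response systems with persistently exciting inputs. If the poles are only assumed to be simple and distinct, the worst case requires $\Theta(PR(P+\log 2P\,\log 2R))$ outputs, even with the best choice of $I$ and $J$. For $P=1$, the exact number is twice the $R$th prime.**

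***Index Terms*—Blind system identification, segmentation, block term decomposition, uniqueness, compound matrix, aliasing**

## I. Introduction

Blind system identification (BSI) asks for the coefficients and the inputs of a system when only its outputs are observed. For large sensor arrays, Boussé, Debals, and De Lathauwer [1], [2] proposed to fold each vector of $M=IJ$ outputs into an $(I\times J)$ matrix, or into a tensor of higher order. This is called segmentation. If the folded coefficient vectors have low rank, BSI becomes a block term decomposition (BTD).

The low-rank hypothesis is exact for exponential polynomials, such as the steering vectors of a uniform linear array. The method imposes only the ranks, so that it also applies to other signals. Uniqueness must therefore hold among all low-rank decompositions. Results that impose Vandermonde structure on the competing decompositions, such as [3], do not provide this. Theorem 3 of [1] does provide it, when $M\ge R'^2$ with $R'$ the total number of poles, and when two factor matrices have full column rank. For sums of exponentials, the latter assumption excludes aliasing between the poles.

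Three types of results go further.

- Kruskal-type conditions [4], [5] can be verified for all pole configurations at once. They allow a number of poles that is linear in $I+J$, so a square segmentation still needs on the order of $R'^2$ outputs.
- Conditions on compound matrices [6]–[9], including [1, Theorem 5], allow many more poles, but have to be checked for each instance.
- Generic results [10], [11] hold outside an unspecified set of measure zero. Johnston, Lovitz, and Vijayaraghavan [12] proved that the compound condition holds for generic unstructured factors when the number of terms is a small enough multiple of $IJ$. For rank-1 terms, Dastidar, Weicht, and Wein [13] reached $(I-1)(J-2)/2$.

To our knowledge, no guarantee proportional to $IJ$ was known that holds for every alias-free configuration of poles.

In this paper we find the best possible guarantee of this type. For $1\le\rho<\min(I,J)$, write $J=(\rho+1)t+e$ with $0\le e\le\rho$, and define

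$$\nu_\rho(I,J)=tI+e. \tag{1}$$

This number equals $M/(\rho+1)$ if $\rho+1$ divides $J$. We prove the following for noise-free complex data.

1. For alias-free coefficient vectors of largest order $P<\min(I,J)$ and linearly independent inputs, uniqueness always holds if and only if $R'\le\nu_P(I,J)$. A version for dependent inputs connects this linear condition with the quadratic one in [1] (Theorem 2).
2. For finite impulse response (FIR) systems of order $L$, with alias-free coefficient vectors of order $P<\min(I,J)$ and persistently exciting inputs, the exact condition is $RP\le\min(\nu_P(I,J),M/(L+1))$ (Theorem 3). For simple poles, the compound condition holds throughout this range.
3. For simple poles that may alias, and linearly independent inputs, we determine the required number of outputs exactly for $P=1$, and up to absolute constants for every common order $P$ (Theorem 4).

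The main new tools are a short recurrence for all minors of a segmented sequence and a construction that attains the resulting bound. The first builds on polyphase representations [14] and row-reduced polynomial matrices [15]. The second starts from the Dirac comb, the extremal signal of the discrete uncertainty principle [16]. It produces periodic signals whose period does not match the segment length, which is the situation studied in [1, Theorem 2].

Section II treats the rank of a single segmented sequence. Section III derives the limits for BSI, and Section IV deals with aliasing.

### A. Notation and definitions

Vectors and matrices are written in bold. The compound matrix $C_m(\mathbf A)$ contains the $m\times m$ minors of $\mathbf A$, and $\odot$ is the Khatri–Rao product. The Cauchy–Binet formula states that $C_m(\mathbf{AB})=C_m(\mathbf A)C_m(\mathbf B)$.

Sequences are complex and indexed by $\xi\ge0$. The shift is $(\sigma x)(\xi)=x(\xi+1)$. An *exponential polynomial* is a sequence with $q(\sigma)x=0$ for a monic polynomial $q$ with $q(0)\ne0$. The $q$ of least degree is its minimal polynomial. Its roots are the *poles* of $x$, and its degree is the *order* $\operatorname{ord}(x)$. If the poles are simple, $x$ is a sum of $\operatorname{ord}(x)$ exponentials.

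The *segmentation* of $x$ is

$$\mathbf G_{I,J}(x)=\big[x(i+jI)\big]_{0\le i<I,\;0\le j<J},$$

where we allow $J=\infty$. Each column is the start of a solution of the recurrence, so the rank is at most $\operatorname{ord}(x)$.

**Definition 1.** An exponential polynomial is *alias-free* (for $I$) if distinct poles have distinct $I$th powers. Nonzero exponential polynomials form an *alias-free family* if no two have a common pole and their sum is alias-free.

### B. Tensor decompositions

Let $g_1,\dots,g_R$ have orders $P_1\ge\dots\ge P_R\ge1$, and put $R'=\sum_rP_r$. Let $\mathbf g_r$ contain the first $M=IJ$ samples of $g_r$, and write $\mathbf G_r=\mathbf G_{I,J}(g_r)$. For nonzero inputs $\mathbf s_r\in\mathbb C^K$, the observed matrix is

$$\mathbf X=\sum_{r=1}^R\mathbf g_r\mathbf s_r^{\mathrm T}=\mathbf G\mathbf S^{\mathrm T}. \tag{2}$$

Folding the columns turns (2) into a BTD in terms of multilinear rank at most $(P_r,P_r,1)$. As in [11], the $P_r$ serve as upper bounds on the ranks.

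**Definition 2.** An *alternative* to (2) is an expression $\mathbf X=\sum_{r=1}^R\operatorname{vec}(\hat{\mathbf G}_r)\hat{\mathbf s}_r^{\mathrm T}$ with $\hat{\mathbf s}_r\ne\mathbf 0$ and arbitrary $(I\times J)$ matrices $\hat{\mathbf G}_r$ of rank at most $P_r$. The *inputs are unique* if the $\hat{\mathbf s}_r$ always span the same set of lines as the $\mathbf s_r$. The *decomposition is unique* if every alternative arises from (2) by permutation and by scaling and counter-scaling.

## II. Rank of Segmented Exponential Polynomials

Uniqueness fails when a mixture of many exponentials has a segmentation of low rank. Consider, for example, the sequence that equals one for $\xi\equiv8\pmod 9$ and zero elsewhere. Its poles are the nine 9th roots of unity, which are alias-free for $I=4$. Nevertheless, its $(4\times4)$ segmentation has a single nonzero entry. We will see that no alias-free sequence of order $2,\dots,8$ has a $(4\times 4)$ segmentation of rank one.

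Throughout this section, $1\le\rho<\min(I,J)$, and $t$ and $e$ are as in (1).

### A. A recurrence for the minors

The first lemma needs no assumption on aliasing.

**Lemma 1.** Let $q$ be monic of degree $n\le\nu_\rho(I,J)$, and let $1\le m\le\rho+1$. For all $x$ with $q(\sigma)x=0$, each $m\times m$ minor of $\mathbf G_{I,\infty}(x)$ is a linear combination of the $m\times m$ minors of $\mathbf G_{I,J}(x)$, with coefficients that do not depend on $x$.

*Proof.* Let $\mathbf y_0,\mathbf y_1,\dots$ be the columns of $\mathbf G_{I,\infty}(x)$, and let $\tau$ be the shift in the column index. Define an $(I\times I)$ polynomial matrix $\mathbf Q(w)$ by

$$z^aq(z)=\sum_{i=0}^{I-1}Q_{ai}(z^I)z^i,\qquad0\le a<I.$$

Evaluating $\sigma^aq(\sigma)x=0$ at the multiples of $I$ gives $\mathbf Q(\tau)\mathbf y=\mathbf 0$.

Row $a$ of $\mathbf Q$ has degree $d_a=\lfloor(n+a)/I\rfloor$. Its coefficient of $w^{d_a}$ has a one in position $(n+a)\bmod I$ and zeros in all later positions. These coefficient rows thus form a matrix $\mathbf Q_\infty$ that is unit lower triangular up to a row permutation. In particular, $\mathbf Q_\infty$ is invertible.

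We have $d_a\le\lfloor(tI+e+a)/I\rfloor$. This bound equals $t+1$ for $e$ values of $a$, and $t$ for the others. Every set $\Lambda$ of $m$ row indices therefore satisfies

$$d_\Lambda:=\sum_{a\in\Lambda}d_a\le(\rho+1)t+e=J.$$

Row $\Lambda$ of $C_m(\mathbf Q(w))$ has degree at most $d_\Lambda$, and its coefficient of $w^{d_\Lambda}$ is row $\Lambda$ of the invertible matrix $C_m(\mathbf Q_\infty)$. Hence,

$$\mathbf D(w)=C_m(\mathbf Q_\infty)^{-1}\operatorname{diag}\big(w^{J-d_\Lambda}\big)\,C_m(\mathbf Q(w))$$

is a matrix polynomial of degree $J$ with the identity as leading coefficient.

Fix any $\mathbf W\in\mathbb C^{I\times(m-1)}$, and let $\mathbf L$ be the matrix of the linear map $\mathbf v\mapsto C_m([\mathbf v\;\;\mathbf W])$. By Cauchy–Binet,

$$C_m(\mathbf Q(w))\,\mathbf L\mathbf v=C_m\big([\mathbf Q(w)\mathbf v\;\;\;\mathbf Q(w)\mathbf W]\big).$$

Expanding the minors on the right along their first column shows that $C_m(\mathbf Q)\mathbf L=\mathbf N\mathbf Q$ for some polynomial matrix $\mathbf N$. It follows that $\mathbf D(\tau)\mathbf L\mathbf y=\mathbf 0$. Solving this recurrence gives

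$$C_m([\mathbf y_j\;\;\mathbf W])=\sum_{k<J}\mathbf D_{jk}\,C_m([\mathbf y_k\;\;\mathbf W]),$$

with matrices $\mathbf D_{jk}$ that depend on neither $x$ nor $\mathbf W$. The same identity holds with $\mathbf y_j$ and $\mathbf y_k$ in any other column position, because both sides change by the same sign. Applying it to each column in turn, we obtain

$$C_m([\mathbf y_{j_1}\cdots\mathbf y_{j_m}])=\sum_{k_1,\dots,k_m<J}\mathbf D_{j_1k_1}\cdots\mathbf D_{j_mk_m}\,C_m([\mathbf y_{k_1}\cdots\mathbf y_{k_m}]).\qquad\square$$

Without aliasing, the infinite segmentation has the same rank as a Hankel matrix with $I$ rows.

**Lemma 2.** If $x$ is alias-free of order $n$, then $\mathbf G_{I,\infty}(x)$ has rank $\min(n,I)$.

*Proof.* Let the minimal polynomial $q$ have roots $z_k$ with multiplicities $n_k$. Each $z_k$ is a simple root of $z^I-z_k^I$. Hence, $q(z)$ divides $h(z^I)$ only if $h$ vanishes to order $n_k$ at each $z_k^I$. These points are distinct, so $h=0$ or $\deg h\ge n$. The powers of $z^I$ therefore span $\mathbb C[z]/(q)$.

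Identify a row vector of length $I$ with a polynomial $\phi$ of degree less than $I$. It annihilates all columns if and only if $(\sigma^{jI}\phi(\sigma)x)(0)=0$ for all $j$. By the spanning property, this means that $\phi(\sigma)x=0$, i.e., that $q$ divides $\phi$. The left kernel thus has dimension $\max(I-n,0)$. $\square$

### B. Periodic pulse trains

We now generalize the example. We start from a comb and remove poles with two filters. One acts within the columns and the other across them.

**Lemma 3.** Let $T=(t+1)I+1$, and let $\mathcal Z$ be any set of more than $\nu_\rho(I,J)$ of the $T$th roots of unity. There is an alias-free sum of exponentials $x$ with pole set exactly $\mathcal Z$ and $\operatorname{rank}\mathbf G_{I,J}(x)\le\rho$. Moreover, for every $n>\nu_\rho(I,J)$ there is an alias-free sum of exactly $n$ exponentials, with roots of unity as poles, whose $(I\times J)$ segmentation has rank at most $\rho$.

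*Proof.* Since $\gcd(T,I)=1$, the map $\zeta\mapsto\zeta^I$ is injective on the $T$th roots of unity. Put $\xi_0=T-1-\rho$ and consider the comb

$$c(\xi)=\frac1T\sum_{\zeta^T=1}\zeta^{\xi-\xi_0}.$$

It is nonzero only at the positions

$$\xi_0+kT=j_kI+(I-\rho+k),\qquad j_k=t+k(t+1),\quad k\ge0.$$

At most $I-e=(I-\rho)+(\rho-e)$ of the $T$th roots of unity lie outside $\mathcal Z$. Split them into sets $\mathcal Z_a$ and $\mathcal Z_b$ of sizes at most $I-\rho$ and $\rho-e$. Define

$$a(z)=\prod_{\zeta\in\mathcal Z_a}(z-\zeta),\qquad b(w)=\prod_{\zeta\in\mathcal Z_b}(w-\zeta^I),\qquad x=b(\sigma^I)a(\sigma)c.$$

The amplitude of $\zeta^\xi$ in $x$ is $a(\zeta)b(\zeta^I)\zeta^{-\xi_0}/T$. It is nonzero exactly when $\zeta\in\mathcal Z$.

The sequence $a(\sigma)c$ consists of identical pulses. Pulse $k$ lies between positions $j_kI+k$ and $j_kI+I-\rho+k$. For $k<\rho$ it is contained in column $j_k$. For $k\ge\rho$ it does not meet the first $j_\rho=J+\rho-e$ columns. Hence, $\mathbf G_{I,j_\rho}(a(\sigma)c)$ has only $\rho$ nonzero columns. As $\deg b\le\rho-e$, we have

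$$\mathbf G_{I,J}(x)=\mathbf G_{I,j_\rho}(a(\sigma)c)\,\mathbf T_b, \tag{3}$$

where $\mathbf T_b$ is the $(j_\rho\times J)$ Toeplitz matrix of the coefficients of $b$. This proves the first claim.

Given $n>\nu_\rho(I,J)$, take the largest $J'\ge J$ with $\nu_\rho(I,J')<n$, and let $T'$ be the corresponding period. Then $n\le\nu_\rho(I,J'+1)\le T'-1$. Apply the first claim to $J'$ and any $n$ of the $T'$th roots of unity, and keep the first $J$ columns. $\square$

### C. The exact threshold

**Theorem 1.** Let $1\le\rho<\min(I,J)$ and $n>\rho$. The following statements are equivalent.

(a) $n\le\nu_\rho(I,J)$.

(b) Every alias-free exponential polynomial $x$ of order at most $n$ satisfies $\operatorname{rank}\mathbf G_{I,J}(x)\ge\min(\operatorname{ord}(x),\rho+1)$.

(c) For all nonzero $z_1,\dots,z_n$ with distinct $I$th powers, the Vandermonde matrices $\mathbf A=[z_k^i]\in\mathbb C^{I\times n}$ and $\mathbf B=[z_k^{jI}]\in\mathbb C^{J\times n}$ are such that $C_{\rho+1}(\mathbf A)\odot C_{\rho+1}(\mathbf B)$ has full column rank.

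*Proof.* Assume (a). If $\mathbf G_{I,J}(x)$ has rank $k\le\rho$, then Lemma 1 with $m=k+1$ shows that $\mathbf G_{I,\infty}(x)$ has rank $k$ as well. Since $k<I$, Lemma 2 gives $\operatorname{ord}(x)=k$. This proves (b).

For $x(\xi)=\sum_kc_kz_k^\xi$ we have $\mathbf G_{I,J}(x)=\mathbf A\operatorname{diag}(\mathbf c)\mathbf B^{\mathrm T}$. By Cauchy–Binet, each minor of size $\rho+1$ is a linear combination of the squarefree monomials of degree $\rho+1$ in $\mathbf c$. The coefficient vectors are the rows of the matrix in (c). By Lemma 1, their span does not change if $J$ is increased. For $J\ge n$, the matrix $C_{\rho+1}(\mathbf B)$ has full column rank. Moreover, $C_{\rho+1}(\mathbf A)$ has no zero column because $I>\rho$. Their Khatri–Rao product then has full column rank, which proves (c).

If (a) fails, the sequence of order $n$ from Lemma 3 violates (b). The squarefree monomials in its amplitudes form a nonzero kernel vector, which violates (c). $\square$

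Theorem 1 complements the upper bounds for periodic signals in [1, Theorem 2]. If a signal has $n\ge1$ nonzero frequency components and a period coprime to $I$, its segmentation has rank at least $\min(n,I,\lfloor J/\lceil n/I\rceil\rfloor)$.

## III. Limits of BSI Using Segmentation

We first treat (2) without structure on $\mathbf S$. We then consider segmentation of higher order and the block-Toeplitz structure of FIR systems.

### A. Uniqueness

The threshold depends on the rank $\kappa$ of $\mathbf S$ through

$$\mu=R-\kappa+1,\qquad\rho=P_1+\dots+P_\mu. \tag{4}$$

For linearly independent inputs, $\rho$ is the largest order $P_1$.

**Theorem 2.** Let $2\le\kappa\le\min(R,K)$, and assume that $\rho$ in (4) satisfies $\rho<\min(I,J)$.

1. The inputs in (2) are unique for every alias-free family of orders $P_1,\dots,P_R$ and every $\mathbf S$ of rank $\kappa$ with nonzero columns if and only if $R'\le\nu_\rho(I,J)$.
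2. Let $R'\le\nu_\rho(I,J)$, and suppose that $\kappa=R$ or $\max(I,J)\ge\rho+P_{\mu+1}$. Then the decomposition is unique for every such family and every $\mathbf S$ of rank $\kappa$ without proportional columns.
3. If $\kappa=R$ and $R'>\nu_\rho(I,J)$, there is an alias-free family with simple poles on the unit circle for which the decomposition is not unique for any $\mathbf S$ of full column rank.

*Proof.* *Necessity.* Let $R'>\nu_\rho(I,J)$, and take $x$ of order $R'$ from Lemma 3. Group its exponentials as $x=g_1+\dots+g_R$ with $\operatorname{ord}(g_r)=P_r$. Since its segmentation has rank at most $\rho$, we can write $\mathbf G_{I,J}(x)=\mathbf H_1+\dots+\mathbf H_\mu$ with $\operatorname{rank}\mathbf H_r\le P_r$. Take any $\mathbf S$ of rank $\kappa$ with $\mathbf s_1=\dots=\mathbf s_\mu$. Then

$$\mathbf X=\sum_{r\le\mu}\operatorname{vec}(\mathbf H_r)\mathbf s_1^{\mathrm T}+\sum_{r>\mu}\mathbf g_r(\mathbf s_r-\mathbf s_1)^{\mathrm T} \tag{5}$$

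is an alternative in which $\mathbf s_R-\mathbf s_1$ is not proportional to any column of $\mathbf S$. This proves part 3 and the necessity in part 1.

*Uniqueness of the inputs.* We use a weighted form of the argument behind Kruskal's permutation lemma [4]. Let $R'\le\nu_\rho(I,J)$ and consider an alternative. For $\mathbf f\in\mathbb C^K$,

$$\mathbf G_{I,J}\Big(\sum_r(\mathbf s_r^{\mathrm T}\mathbf f)g_r\Big)=\sum_r(\hat{\mathbf s}_r^{\mathrm T}\mathbf f)\hat{\mathbf G}_r. \tag{6}$$

If $\hat{\mathbf S}^{\mathrm T}\mathbf f=\mathbf 0$, Theorem 1(b) gives $\mathbf S^{\mathrm T}\mathbf f=\mathbf 0$. Hence, the column space $V$ of $\hat{\mathbf S}$ contains that of $\mathbf S$, and $\hat\kappa=\dim V\ge\kappa$.

Call a subspace spanned by columns of $\hat{\mathbf S}$ a *flat*. For a flat $F$, define

$$\omega(F)=\sum_{r:\,\mathbf s_r\notin F}P_r,\qquad\hat\omega(F)=\sum_{r:\,\hat{\mathbf s}_r\notin F}P_r.$$

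We show that $\omega(F)\le\hat\omega(F)$ by downward induction on $\dim F$.

Let $\dim F=\hat\kappa-1$. At most $\mu$ columns of $\hat{\mathbf S}$ lie outside $F$, so $\hat\omega(F)\le\rho$. Choose $\mathbf f$ that annihilates $F$ but not $V$. The sequence on the left of (6) has order $\omega(F)$, and the right-hand side has rank at most $\hat\omega(F)$. Theorem 1(b) gives the claim.

Let $\dim F\le\hat\kappa-2$, and let $F_1,\dots,F_a$ be the flats of dimension $\dim F+1$ that contain $F$. Then $a\ge2$. A vector outside $F$ lies in at most one $F_i$, and a column of $\hat{\mathbf S}$ outside $F$ lies in exactly one. Therefore,

$$(a-1)\,\omega(F)\le\sum_i\omega(F_i)\le\sum_i\hat\omega(F_i)=(a-1)\,\hat\omega(F).$$

Now give the $r$th columns of $\mathbf S$ and $\hat{\mathbf S}$ the weight $P_r$. By the claim, each one-dimensional flat carries at least as much weight of $\mathbf S$ as of $\hat{\mathbf S}$. Both total weights are $R'$. The two matrices thus determine the same lines, with the same weights. This completes part 1.

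*Uniqueness of the coefficients.* Suppose that $\mathbf S$ has no proportional columns. After reordering and scaling, $\hat{\mathbf S}=\mathbf S$ and $\operatorname{rank}\hat{\mathbf G}_r\le P_r$. If $\kappa=R$, we are done.

Suppose that $I\ge\rho+P_{\mu+1}$. Let $U_r\subseteq\mathbb C^I$ consist of the first $I$ samples of all solutions of the recurrence of $g_r$. It contains the columns of $\mathbf G_r$. Any $\mu+1$ of these spaces form a direct sum, because the minimal polynomials are coprime and their total degree is at most $I$. Write $U_\Omega=\sum_{u\in\Omega}U_u$.

Fix $r$ and a flat $F$ of dimension $\kappa-1$ with $\mathbf s_r\notin F$. Let $\Omega$ index the columns outside $F$. With $\mathbf f$ as above and $\gamma_u=\mathbf s_u^{\mathrm T}\mathbf f$, equation (6) reads

$$\sum_{u\in\Omega}\gamma_u\mathbf G_u=\sum_{u\in\Omega}\gamma_u\hat{\mathbf G}_u,\qquad\gamma_u\ne0. \tag{7}$$

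By Theorem 1(b), this matrix has rank $\sum_{u\in\Omega}P_u$. Its range must then equal the sum of the ranges of the $\hat{\mathbf G}_u$, $u\in\Omega$. In particular, $\operatorname{range}\hat{\mathbf G}_r\subseteq U_\Omega$.

Let $u\in\Omega\setminus\{r\}$. The vector $\mathbf v=\gamma_u\mathbf s_r-\gamma_r\mathbf s_u$ is nonzero and lies in $F$. Choose a basis of $F$ among the columns of $\mathbf S$, and replace by $\mathbf s_u$ a basis vector on which $\mathbf v$ has a nonzero coordinate. The resulting flat $F'$ contains $\mathbf s_u$ but not $\mathbf v$, and hence not $\mathbf s_r$.

Let $\Omega'$ index the columns outside $F'$. The two flats share $\kappa-2$ columns, so $|\Omega\cup\Omega'|\le\mu+1$. Consequently,

$$\operatorname{range}\hat{\mathbf G}_r\subseteq U_\Omega\cap U_{\Omega'}=U_{\Omega\cap\Omega'}\subseteq U_{\Omega\setminus\{u\}}.$$

Intersecting over $u$ gives $\operatorname{range}\hat{\mathbf G}_r\subseteq U_r$. This holds for every $r$, so (7) and the directness of the sum give $\hat{\mathbf G}_r=\mathbf G_r$.

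If $J\ge\rho+P_{\mu+1}$, we use rows instead. The rows of $\mathbf G_r$ satisfy a recurrence of order $P_r$ whose roots are the $I$th powers of the poles of $g_r$. These recurrences are coprime because the family is alias-free. $\square$

The assumptions of part 2 hold whenever $I,J\ge R'$ and $\kappa\ge 2$. For alias-free families, Theorem 2 thus contains [1, Theorem 3].

Table I shows the gain for independent inputs. It also lists the bound $R'\le I+J-P-1$, which follows from Sylvester's rank inequality for $\mathbf A\operatorname{diag}(\mathbf c)\mathbf B^{\mathrm T}$. That bound is at least as good as the Kruskal-type bound $R\le\lfloor I/P\rfloor+\lfloor J/P\rfloor-2$ of [5].

**TABLE I.** Largest $R$ for which uniqueness is guaranteed for all alias-free sums of $P$ exponentials and all linearly independent inputs. The last column cannot be increased.

| $I\times J$ | $P$ | [1, Theorem 3] | Sylvester | Theorem 2 |
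|---|---|---|---|---|
| $8\times8$ | 1 | 8 | 14 | 32 |
| $25\times25$ | 1 | 25 | 48 | 301 |
| $20\times50$ | 2 | 10 | 33 | 161 |
| $100\times100$ | 3 | 33 | 65 | 833 |

### B. Dependent inputs without proportional columns

For $\kappa<R$, the counterexample (5) uses proportional inputs, which [1, Theorem 3] excludes. The next result shows that excluding them gains little.

**Proposition 1.** Let all orders equal $P$, let $2\le\kappa<R$ and $\kappa\le K$, and let $\rho=\mu P$ satisfy $\rho+P\le I$ and $\rho<J$. Assume one of the following:

- $P=1$ and $R\ge\nu_\rho(I,J)+2$;
- $P$ divides $T=(t+1)I+1$, and $\nu_\rho(I,J)+P<RP\le T$.

Then the inputs are not unique for some alias-free family and some $\mathbf S$ of rank $\kappa$ without proportional columns.

*Proof.* The first case reduces to the second by passing to the largest $J'\ge J$ with $\nu_\rho(I,J')+1<R$, as in Lemma 3. In the second case, $RP>I+P\ge(\mu+2)P$, so $\kappa\ge3$.

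Apply Lemma 3 to a union $\mathcal Z$ of $R$ cosets of the group of $P$th roots of unity. At most $I-e-P$ roots are removed, so we can take $\deg a\le I-\rho-P$. Write $x=\sum_rg_r$ according to the cosets. Then $x'=\sigma^Px=\sum_r\theta_rg_r$ with distinct numbers $\theta_r$.

For $-P\le k<\rho$, let $\boldsymbol\alpha_k\in\mathbb C^I$ be the pulse placed so that it ends in row $I-\rho+k$. It fits because of the bound on $\deg a$. That bound also keeps the pulses with index $k\ge\rho$ out of the first $j_\rho$ columns after the shift by $P$. Let $\boldsymbol\beta_k^{\mathrm T}$ be row $j_k$ of $\mathbf T_b$. As in (3),

$$\mathbf G_{I,J}(x)=\sum_{k=0}^{\rho-1}\boldsymbol\alpha_k\boldsymbol\beta_k^{\mathrm T},\qquad\mathbf G_{I,J}(x')=\sum_{k=0}^{\rho-1}\boldsymbol\alpha_{k-P}\boldsymbol\beta_k^{\mathrm T}.$$

We now use the classical decomposition of a Kronecker block [17]. For each $(\mu+1)$th root of unity $\lambda$, the matrix

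$$\mathbf H_\lambda=\frac1{\mu+1}\sum_{k=0}^{P-1}\Big(\sum_{u=-1}^{\mu-1}\lambda^u\boldsymbol\alpha_{k+uP}\Big)\Big(\sum_{v=0}^{\mu-1}\lambda^{-v}\boldsymbol\beta_{k+vP}\Big)^{\mathrm T}$$

has rank at most $P$. Summing over $\lambda$ retains only the terms with $u=v$, so $\sum_\lambda\mathbf H_\lambda=\mathbf G_{I,J}(x)$. Likewise, $\sum_\lambda\lambda\mathbf H_\lambda=\mathbf G_{I,J}(x')$.

With $\mathbf e_k$ the unit vectors, take $\mathbf s_r=\mathbf e_1+\theta_r\mathbf e_2+\mathbf e_{r+2}$ for $r\le\kappa-2$, and $\mathbf s_r=\mathbf e_1+\theta_r\mathbf e_2$ otherwise. This $\mathbf S$ has rank $\kappa$ and no proportional columns. We find

$$\mathbf X=\sum_\lambda\operatorname{vec}(\mathbf H_\lambda)(\mathbf e_1+\lambda\mathbf e_2)^{\mathrm T}+\sum_{r\le\kappa-2}\mathbf g_r\mathbf e_{r+2}^{\mathrm T}.$$

This alternative has $\mu+1+\kappa-2=R$ terms, and $\mathbf e_3$ is not proportional to any $\mathbf s_r$. $\square$

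For $P=1$ and dependent inputs without proportional columns, only the value $R=\nu_\rho(I,J)+1$ remains undecided.

### C. Higher-order segmentation

The flower decomposition of [1] folds $\mathbf g_r$ into an $(I_1\times\dots\times I_N)$ tensor of rank at most $P_r$. We define alternatives and uniqueness as in Definition 2, with tensor rank in place of matrix rank.

**Corollary 1.** Consider $R\ge2$ sums of exponentials of largest order $P$, and let $\mathbf S$ have full column rank.

1. Let $I=I_1\cdots I_k$ and $J=M/I$ satisfy $P<\min(I,J)$. If the family is alias-free for $I$ and $R'\le\nu_P(I,J)$, the flower decomposition is unique.
2. If $R'>M/(P+1)$ and $\gcd(R',M)=1$, there is a family, alias-free for every divisor of $M$, whose flower decomposition is not unique for any factorization $M=I_1\cdots I_N$.

*Proof.* The rank of an unfolding is at most the tensor rank, so part 1 follows from Theorem 2. For part 2, let $x$ be the comb that equals one for $\xi\equiv-1\pmod{R'}$. Its poles are the $R'$th roots of unity. Its first $M$ samples contain at most $P$ nonzero entries, so every folding has rank at most $P$. Now use (5) with $\mu=1$. $\square$

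For $M=64$ and $P=1$, the generic bounds in [1, Table II] grow from 40 to 52 inputs as $N$ goes from 2 to 6. For alias-free exponentials, each of those five formats guarantees uniqueness for 32 inputs, and one example with 33 inputs defeats all of them.

### D. Block-Toeplitz structure

An FIR system of order $L$ has the outputs

$$\mathbf x[k]=\sum_{r=1}^R\sum_{l=0}^L\mathbf g_r^{(l)}s_r[k-l],\qquad1\le k\le K. \tag{8}$$

Write $\mathbf G^{(l)}=[\mathbf g_1^{(l)}\cdots\mathbf g_R^{(l)}]$. An alternative is now any expression (8) with the same $R$ and $L$ whose coefficient vectors have $(I\times J)$ segmentations of rank at most $P$. Uniqueness is meant up to permutation and scaling of the inputs.

We call the inputs *persistently exciting* if the $R(L+2)$ vectors $(s_r[k-l])_{2\le k\le K}$, for $1\le r\le R$ and $0\le l\le L+1$, are linearly independent. We use the following result of Sørensen and De Lathauwer [18], restated as [1, Lemma 1]. Suppose that the inputs are persistently exciting and that $[\mathbf G^{(0)}\cdots\mathbf G^{(L)}]$ has full column rank. Then any other expression (8) for the same outputs has coefficient matrices $\mathbf G^{(l)}\mathbf F$ and input vectors $\mathbf F^{-1}\mathbf s[k]$, for one nonsingular matrix $\mathbf F$.

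**Theorem 3.** Let $P<\min(I,J)$, and fix persistently exciting inputs. The representation (8) is unique for every alias-free family of $R(L+1)$ coefficient sequences of order $P$ if and only if

$$RP\le\min\Big(\nu_P(I,J),\;\frac M{L+1}\Big). \tag{9}$$

*Proof.* Assume (9). A nontrivial combination of the $g_r^{(l)}$ is a nonzero sequence of order at most $M$, so its first $M$ samples do not all vanish. The cited result therefore applies. A combination involving at least two of $g_1^{(0)},\dots,g_R^{(0)}$ has order between $2P$ and $RP$. By Theorem 1(b), its segmentation has rank greater than $P$. Each column of $\mathbf F$ thus has one nonzero entry, and (8) is unique.

Suppose that $RP>\nu_P(I,J)$. Take $x=\sum_rg_r$ of order $RP$ from Lemma 3, and put $g_r^{(l)}(\xi)=\theta^{l\xi}g_r(\xi)$, where $|\theta|=1$ and $\theta$ is not a root of unity. This family is alias-free. Modulation only scales the rows and columns of a segmentation, so the segmentation of $\sum_rg_r^{(l)}$ has rank at most $P$ for every $l$. Replacing $g_1^{(l)}$ by this sum, and $s_r$ by $s_r-s_1$ for $r\ge2$, gives a different representation.

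Finally, suppose that $n=R(L+1)P>M$. Let $q$ be monic with $n$ simple nonzero roots whose $I$th powers are distinct. By Lagrange interpolation, $\sum_{q(z)=0}z^\xi/q'(z)=0$ for $0\le\xi\le n-2$. Group these exponentials into $R(L+1)$ sequences of order $P$. Then $\sum_{r,l}\mathbf g_r^{(l)}=\mathbf 0$, so adding the same constant $\gamma$ to all inputs leaves the outputs unchanged. A persistently exciting $s_1$ is not constant. Hence, for all but finitely many $\gamma$, the signal $s_1+\gamma$ is not proportional to any $s_r$. $\square$

If $P+1$ divides $J$, condition (9) reads $M\ge RP\max(P+1,L+1)$. By comparison, [1, Theorem 3] asks for $M\ge(RP(L+1))^2$.

### E. Algebraic computation

For simple poles, Theorem 1(c) shows that the known algebraic methods reach the same limit.

**Corollary 2.** Let $g_1,\dots,g_R$ be an alias-free family of sums of $P$ exponentials, with $R\ge2$, $P<\min(I,J)$, and $RP\le\nu_P(I,J)$. As polynomials in $\mathbf f$, the minors of size $P+1$ of $\sum_rf_r\mathbf G_r$ span the same space as the monomials of degree $P+1$ other than $f_1^{P+1},\dots,f_R^{P+1}$.

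*Proof.* By Theorem 1(c), the minors of $\mathbf A\operatorname{diag}(\mathbf c)\mathbf B^{\mathrm T}$ span exactly the space of the squarefree monomials of degree $P+1$ in the $RP$ amplitudes. Replace each of the $P$ amplitudes belonging to $g_r$ by the appropriate nonzero multiple of $f_r$. This yields precisely the monomials in $\mathbf f$ of degree $P+1$ with all exponents at most $P$. $\square$

This spanning property is the compound-matrix hypothesis of [9] and [1, Theorem 5]. Suppose that $\mathbf{GF}$ is known for some unknown nonsingular $\mathbf F$. The minors of the segmentation of $\mathbf{GFv}$ are linear forms in the symmetric tensor $\mathbf v^{\otimes(P+1)}$. By Corollary 2, their common kernel is spanned by the $(P+1)$th tensor powers of the columns of $\mathbf F^{-1}$. Simultaneous diagonalization then recovers these columns [9], [12]. For FIR systems, one first deconvolves as in [18].

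## IV. Aliasing and Parameter Selection

If the poles alias for one segment length, one may try another. We now ask how many outputs are needed when the segment length may be chosen with full knowledge of the coefficients.

Let $R\ge2$, let $\mathbf S$ have full column rank, and let each $g_r$ be a sum of exactly $P$ exponentials. We assume only that the $RP$ poles are distinct and nonzero. Let $M^*(R,P)$ be the least $M$ such that every such family admits $I$ and $J$ with $IJ\le M$ for which the decomposition of the first $IJ$ outputs is unique.

In this setting, uniqueness is equivalent to the following condition, cf. [19].

> (U) Every linear combination that involves at least two of the $g_r$ has an $(I\times J)$ segmentation of rank greater than $P$.

Indeed, (U) implies that $\mathbf G$ has full column rank. The coefficient matrix of an alternative is then $\mathbf{GF}$ with $\mathbf F$ nonsingular, and (U) forces each column of $\mathbf F$ to have one nonzero entry. Conversely, a combination that violates (U) gives an alternative as in (5), after scaling and reordering. Note that (U) requires $I,J>P$.

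For a finite set $\mathcal Z\subset\mathbb C\setminus\{0\}$ and a prime $p$, let

$$\delta_p(\mathcal Z)=|\mathcal Z|-|\{z^p:z\in\mathcal Z\}|$$

count the collisions for segment length $p$. Such collisions are familiar from sub-sampled exponential analysis [20]. We bound them over all primes at once, using the splitting argument known from the edge-isoperimetric inequality on the cube [21].

**Lemma 4.** For nonempty $\mathcal Z$, let $\Phi(\mathcal Z)=\sum_p\min(P,\delta_p(\mathcal Z))$. Then $\Phi(\mathcal Z)\le|\mathcal Z|(2+\log_2P)$. If $P=1$, then $\Phi(\mathcal Z)\le|\mathcal Z|-1$.

*Proof.* The roots of unity of squarefree order form the direct sum, over all primes $p$, of the groups of $p$th roots of unity. After fixing coset representatives, each $z\ne0$ is uniquely $z_0\prod_pz_p$, with $z_0$ a representative and $z_p^p=1$. Two numbers have the same $p$th power if and only if all their coordinates other than $z_p$ agree.

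If $|\mathcal Z|\ge2$, some coordinate is not constant on $\mathcal Z$. Let $\mathcal Z_1$ be a smallest nonempty level set of that coordinate, and let $\mathcal Z_2=\mathcal Z\setminus\mathcal Z_1$. Then $|\mathcal Z_1|\le|\mathcal Z|/2$. We have $\delta_p(\mathcal Z)=\delta_p(\mathcal Z_1)+\delta_p(\mathcal Z_2)$ unless the coordinate is $z_p$. In that case, $\delta_p(\mathcal Z)\le|\mathcal Z_1|+\delta_p(\mathcal Z_2)$. Hence,

$$\Phi(\mathcal Z)\le\Phi(\mathcal Z_1)+\Phi(\mathcal Z_2)+\min(P,|\mathcal Z_1|).$$

Splitting down to singletons takes $|\mathcal Z|-1$ steps, which proves the claim for $P=1$.

In general, charge $\min(1,P/|\mathcal Z_1|)$ to each element of $\mathcal Z_1$ in each step. The sets in which a given element is charged have sizes at least $1,2,4,\dots$, in increasing order. Its total charge is therefore at most $\sum_{k\ge0}\min(1,2^{-k}P)\le2+\log_2P$. $\square$

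Let $p_k$ denote the $k$th prime. We use Chebyshev's estimate $p_k=\Theta(k\log2k)$.

**Theorem 4.** For $R\ge2$ we have $M^*(R,1)=2p_R$. For all $R\ge2$ and $P\ge1$,

$$M^*(R,P)=\Theta\big(PR\,(P+\log2P\,\log2R)\big),$$

with absolute constants.

*Proof.* *Upper bounds.* Let $\mathcal Z$ be the set of all poles. Suppose that a prime $p\ge2P$ satisfies $\delta_p(\mathcal Z)<P$, and take

$$I=p,\qquad J=(P+1)\lceil RP/p\rceil.$$

Then $RP\le\nu_P(I,J)$. We verify (U).

A combination $x$ involving at least two of the $g_r$ has at least $2P$ poles. Grouped by their $p$th powers, these poles form at least $P+1$ classes. For each class, take the first $p$ samples of the corresponding part of $x$. The resulting vectors span the range of $\mathbf G_{p,\infty}(x)$, because the classes have distinct $p$th powers.

Any $P+1$ classes contain at most $P+1+\delta_p(\mathcal Z)\le2P\le p$ poles, so their vectors are linearly independent. Thus $\mathbf G_{p,\infty}(x)$ has rank greater than $P$. By Lemma 1, so does $\mathbf G_{I,J}(x)$.

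For $P=1$, Lemma 4 provides such a prime $p\le p_R$. If $p\ge R$, then $IJ=2p\le2p_R$. If $p<R$, then $IJ\le2(R+p-1)\le2(2R-2)<2p_R$.

For general $P$, Lemma 4 shows that at most $R(2+\log_2P)$ primes have $\delta_p(\mathcal Z)\ge P$. By Chebyshev's estimate, there is a suitable prime

$$p=O\big(P+R\log2P\,\log(2R\log4P)\big)=O\big(RP+R\log2P\,\log2R\big).$$

The upper bound follows from $IJ\le(P+1)(RP+p)$.

*Lower bound for $P=1$.* Take the poles $1$ and $\exp(2\pi\mathrm i/p_k)$ for $1\le k<R$. Every $I$ with $2\le I<p_R$ is divisible by one of these primes $p_k$. Two poles then have the same $I$th power, and (U) fails. Hence, uniqueness requires $I\ge p_R$ and $J\ge2$.

*Lower bound for general $P$.* The comb of period $RP$ used in Corollary 1 violates (U) whenever $IJ<(P+1)RP$. Hence, $M^*\ge(P+1)RP$. This already gives the claimed order for $R\le3$.

Let $R\ge4$ and $k=\max(1,\lfloor\log_62P\rfloor)$. We can write $2P=a2^k+b3^k$ with integers $a,b\ge0$. For $k=1$ we take $b=0$. For $k>1$ this is possible because $2P\ge6^k$ and $2^k$ and $3^k$ are coprime.

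For a set $\Pi$ of $k$ odd primes and $d\in\{2,3\}$, consider the grid

$$\Big\{\prod_{p\in\Pi}\exp(2\pi\mathrm i\,\epsilon_p/p):0\le\epsilon_p<d\Big\}.$$

It has $d^k$ points, and $d^{k-1}$ distinct $p$th powers for each $p\in\Pi$. Take disjoint rotated copies: $a$ of the grid with $d=2$, and $b$ of the grid with $d=3$. We obtain $2P$ poles with at most $P$ distinct $I$th powers whenever a prime in $\Pi$ divides $I$. Distribute them over two sequences. For every such $I$, the sum of the two sequences has a segmentation of rank at most $P$, and (U) fails.

One pair of sequences, with poles in $P$ opposite pairs $\pm z$, excludes all even $I$ in the same way. We use $\lfloor R/2\rfloor-1$ further pairs to exclude the multiples of the first $k(\lfloor R/2\rfloor-1)$ odd primes. The rotations are chosen so that all poles are distinct, and an extra sequence with new poles is added if $R$ is odd. Uniqueness now requires $J>P$ and

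$$I\ge p_{\,2+k(\lfloor R/2\rfloor-1)}=\Omega(R\log2P\,\log2R).$$

Together with $M^*\ge(P+1)RP$, this proves the lower bound. $\square$

For single exponentials, aliasing thus raises the worst-case number of outputs from $2R$ to $2p_R\sim2R\ln R$. If $P\ge\log2P\,\log2R$, it costs only a constant factor.

## V. Conclusion

We determined the exact worst-case limit of matrix segmentation for alias-free exponential polynomials. With linearly independent inputs, the quadratic condition $M\ge R'^2$ can be replaced by $R'\le\nu_P(I,J)$, which is roughly $M\ge(P+1)R'$. Periodic pulse trains show that one more pole destroys the guarantee. The same threshold governs FIR systems with persistently exciting inputs, together with a count of all poles. For simple poles and equal orders, the existing algebraic methods attain it.

Our bounds for higher-order segmentation, and for dependent inputs without proportional columns, are not exact for all parameters. The constants in Theorem 4 remain open for $P>1$. All results concern exact data, and the conditioning near the threshold is a separate question.

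## References

[1] M. Boussé, O. Debals, and L. De Lathauwer, "Tensor-based large-scale blind system identification using segmentation," *IEEE Trans. Signal Process.*, vol. 65, no. 21, pp. 5770–5784, 2017.

[2] M. Boussé, O. Debals, and L. De Lathauwer, "A tensor-based method for large-scale blind source separation using segmentation," *IEEE Trans. Signal Process.*, vol. 65, no. 2, pp. 346–358, 2017.

[3] M. Sørensen and L. De Lathauwer, "Blind signal separation via tensor decomposition with Vandermonde factor: Canonical polyadic decomposition," *IEEE Trans. Signal Process.*, vol. 61, no. 22, 2013.

[4] J. B. Kruskal, "Three-way arrays: Rank and uniqueness of trilinear decompositions, with application to arithmetic complexity and statistics," *Linear Algebra Appl.*, vol. 18, pp. 95–138, 1977.

[5] L. De Lathauwer, "Decompositions of a higher-order tensor in block terms — Part II: Definitions and uniqueness," *SIAM J. Matrix Anal. Appl.*, vol. 30, no. 3, pp. 1033–1066, 2008.

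[6] T. Jiang and N. D. Sidiropoulos, "Kruskal's permutation lemma and the identification of CANDECOMP/PARAFAC and bilinear models with constant modulus constraints," *IEEE Trans. Signal Process.*, vol. 52, no. 9, 2004.

[7] L. De Lathauwer, "A link between the canonical decomposition in multilinear algebra and simultaneous matrix diagonalization," *SIAM J. Matrix Anal. Appl.*, vol. 28, no. 3, 2006.

[8] I. Domanov and L. De Lathauwer, "On the uniqueness of the canonical polyadic decomposition of third-order tensors — Parts I and II," *SIAM J. Matrix Anal. Appl.*, vol. 34, no. 3, pp. 855–903, 2013.

[9] M. Sørensen, I. Domanov, and L. De Lathauwer, "Coupled canonical polyadic decompositions and (coupled) decompositions in multilinear rank-$(L_{r,n},L_{r,n},1)$ terms — Part II: Algorithms," *SIAM J. Matrix Anal. Appl.*, vol. 36, no. 3, pp. 1015–1045, 2015.

[10] I. Domanov and L. De Lathauwer, "Generic uniqueness of a structured matrix factorization and applications in blind source separation," arXiv:1601.01173, 2016.

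[11] I. Domanov and L. De Lathauwer, "On uniqueness and computation of the decomposition of a tensor into multilinear rank-$(1,L_r,L_r)$ terms," *SIAM J. Matrix Anal. Appl.*, vol. 41, no. 2, 2020, arXiv:1808.02423.

[12] N. Johnston, B. Lovitz, and A. Vijayaraghavan, "Computing linear sections of varieties: Quantum entanglement, tensor decompositions and beyond," in *Proc. IEEE FOCS*, 2023, arXiv:2212.03851.

[13] J. Dastidar, T. Weicht, and A. S. Wein, "Improving the threshold for finding rank-1 matrices in a subspace," arXiv:2504.17947, 2025.

[14] P. P. Vaidyanathan, *Multirate Systems and Filter Banks*. Prentice Hall, 1993.

[15] G. D. Forney, Jr., "Minimal bases of rational vector spaces, with applications to multivariable linear systems," *SIAM J. Control*, vol. 13, no. 3, 1975.

[16] D. L. Donoho and P. B. Stark, "Uncertainty principles and signal recovery," *SIAM J. Appl. Math.*, vol. 49, no. 3, 1989.

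[17] J. Ja'Ja', "Optimal evaluation of pairs of bilinear forms," *SIAM J. Comput.*, vol. 8, no. 3, 1979.

[18] M. Sørensen and L. De Lathauwer, "Blind multichannel deconvolution and convolutive extensions of canonical polyadic and block term decompositions," Tech. Rep. 16-37, ESAT-STADIUS, KU Leuven, 2016.

[19] L. De Lathauwer, "Blind separation of exponential polynomials and the decomposition of a tensor in rank-$(L_r,L_r,1)$ terms," *SIAM J. Matrix Anal. Appl.*, vol. 32, no. 4, pp. 1451–1474, 2011.

[20] A. Cuyt and W.-s. Lee, "How to get high resolution results from sparse and coarsely sampled data," arXiv:1710.09694, 2017.

[21] S. Hart, "A note on the edges of the $n$-cube," *Discrete Math.*, vol. 14, no. 2, 1976.
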